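# Acting on Stale and Corrupted Observations: Markov Policies Are Order-Optimal in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time reinforcement learning is usually analyzed as if the agent acted on the exact current state. A deployed agent acts on an observation that is up to $\delta$ time units old and may have been perturbed adversarially by up to $r$. We determine how much value this costs in uniformly elliptic diffusions whose drift and noise both depend on the action. The worst-case loss is $\Theta(r+\sqrt\delta)$ for Lipschitz data and $\Theta(r^2+\delta)$ for smooth data. The lower bounds hold for history-dependent agents that know the delay and the attack. The upper bounds are attained by one deterministic Markov policy, which ignores its pending actions and knows only a bound on $r+\sqrt\delta$. No regularity of the optimal policy or value function is assumed. The policy selects an action whose optimality gap near the observation is small compared with its average gap over a wider region.

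## 1 Introduction

Reinforcement learning (RL) in physical and financial systems runs in continuous time, through imperfect sensors and actuators. States are sampled, quantized and sometimes attacked. Actions take effect after a latency that varies and is rarely known. Two questions follow: how much value is lost, and does the agent need memory to keep the loss small?

For exact optimality under delay, the agent must in general remember its pending actions. At a fixed latency, their number grows without bound as the control frequency increases. A Markov policy avoids this cost but is hard to analyze when actions affect the noise level, as they do in portfolio choice and motor control. The best action then depends on the Hessian of the value function. In general this Hessian is only known to be Hölder continuous, with a small exponent.

**Related works.** Delayed MDPs reduce to ordinary ones by state augmentation (Katsikopoulos & Engelbrecht, 2003). Chen et al. (2023) and Lee & Jamieson (2026) bound the regret against the best delayed policy. Memoryless methods were studied by Walsh et al. (2009) and Schuitema et al. (2010). Rates against the *undelayed* optimum are known for nearly deterministic dynamics (Walsh et al., 2009), or when the policy and its Q-function are Lipschitz (Liotet et al., 2022).

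For observation attacks, Zhang et al. (2020) bound the loss by the sensitivity of the policy, and Zhang et al. (2021) advocate history-dependent defenses. Ledyaev & Sontag (1999) characterize robustness to measurement error in deterministic stabilization. Pradhan & Yüksel (2024) show qualitatively that smooth policies are near-optimal in diffusions.

The closest quantitative results concern holding each action for a time $h$, with no delay and no attack. Krylov (1999) bounded the loss by $O(h^{1/6})$. Jakobsen et al. (2019) improved this to $O(h^{1/4})$, the rate used in learning guarantees (Bayraktar & Kara, 2023; Bokanowski et al., 2026). These bounds allow degenerate noise, which ours do not. Jakobsen et al. also obtain $O(h)$ if the discretized value function is smooth, and note that this generally fails even for nondegenerate noise. Faster rates are also known for regular stochastic policies (Jia et al., 2025) and with entropy regularization (Pham et al., 2026).

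**Contributions.** For uniformly elliptic controlled diffusions, we give:

1. Lower bounds on the cost of delay and corruption, valid for every agent.
2. An invariance principle: the loss of any control barely changes if its optimality gaps are evaluated at a shifted state.
3. A contraction theorem for the gaps of a Bellman equation, uniform over compact action sets.
4. A Markov policy that matches the lower bounds up to constants, for unknown time-varying delays and adaptive attacks together.

## 2 Preliminaries: Control with Perfect Observation

Write $z=(t,x)\in\mathbb R\times\mathbb R^d$ and $\|z\|=\max(|t|^{1/2},|x|)$. Let $Q_R=\{z: t\ge0,\ \|z\|<R\}$ and $Q_R(z)=z+Q_R$.

The action set $A$ is a compact metric space. A *control* $(a_t)$ is a progressively measurable $A$-valued process on a filtered space with a Brownian motion $W$. With $Z_t=(t,X_t)$, the state and return are
$$dX_t=b(Z_t,a_t)\,dt+\sigma(Z_t,a_t)\,dW_t,\qquad J=\mathbb E\Big[\int_0^T f(Z_t,a_t)\,dt+g(X_T)\Big].$$
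Let $c=\sigma\sigma^\top$. We consider two smoothness levels $\beta\in\{1,2\}$.

- **Lipschitz data ($\beta=1$).** The functions $b,\sigma,f$ are continuous, bounded by $K$, and $K$-Lipschitz in $z$ for $\|\cdot\|$. The function $g$ is $K$-Lipschitz, and $c\succeq\lambda I$ with $\lambda>0$.
- **Smooth data ($\beta=2$).** In addition, $b,\sigma,f$ are $K$-Lipschitz in $t$, and the spatial gradients of $b,\sigma,f,g$ are $K$-Lipschitz in $x$.

All constants, including those hidden in $\lesssim$, depend only on $d,K,\lambda,T$.

Let $v(t,x)$ be the optimal return from $(t,x)$. It is a classical solution of the Bellman equation for $t<T$ (Appx. A). Thus the *gaps*
$$G_a:=-\big(\partial_tv+\tfrac12c(\cdot,a):D^2v+b(\cdot,a)\cdot\nabla v+f(\cdot,a)\big)$$
satisfy $\min_aG_a=0$ everywhere. Here $M:N=\operatorname{tr}(MN)$. The function $-G_a$ is the advantage rate of continuous-time Q-learning (Baird, 1994; Tallec et al., 2019). By Itô's formula, every control started at $x_0$ satisfies
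$$\mathrm{Loss}:=v(0,x_0)-J=\mathbb E\int_0^TG_{a_t}(Z_t)\,dt.\tag{1}$$

## 3 Imperfect Channels: A Tracking Example

**Definition 3.1 (Channel).** An $(r,\delta)$-channel consists of a progressively measurable process $Y$ with $|Y_t-X_t|\le r$, and a Borel function $\tau$ with $t-\delta\le\tau(t)\le t$. A *Markov policy* is a Borel map $\pi:[0,T]\times\mathbb R^d\to A$. It acts through the channel by
$$a_t=\pi\big(\tau(t),Y_{\tau(t)}\big)\quad\text{whenever }\tau(t)\ge0.\tag{2}$$
When $\tau(t)<0$, a default action is executed.

The attacker choosing $Y$ sees the true trajectory and knows $\pi$. Deciding every $h$ time units with an execution delay of $m$ steps corresponds to $\tau(t)=(\lfloor t/h\rfloor-m)h$. Random delays that are independent of $W$ are covered by conditioning on them. Our upper bounds apply to every process satisfying (2), so uniqueness of the closed loop is not needed.

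**Example 3.1 (Tracking).** Let $d=T=1$, $X=W$, $A=[0,\pi]$, $g=0$ and $f(x,a)=-|\sin(x-a)|^\beta$. Choosing $a_t=X_t \bmod \pi$ shows that $v=0$.

**Proposition 3.1.** *In Example 3.1, for all $r,\delta\le\frac12$, there is an $(r,\delta)$-channel under which every agent has $\mathrm{Loss}\gtrsim(r+\sqrt\delta)^\beta$. The agent may know the channel, randomize, and base $a_t$ on all of $(Y_s)_{s\le\tau(t)}$.*

The proof is in Appx. B.

## 4 The Greedy Approach

The obvious Markov policy treats the observation as exact and plays $\pi(z)\in\arg\min_aG_a(z)$. Classical regularity gives the following guarantee, also proved in Appx. B.

**Proposition 4.1.** *If $r+\sqrt\delta\le1$, a greedy policy has $\mathrm{Loss}\lesssim(r+\sqrt\delta)^\gamma$. Here $\gamma\in(0,1)$ is the Evans–Krylov exponent of Fact 2.*

The exponent $\gamma$ depends on the dimension and the ellipticity. Reaching exponent $1$ by this argument would require Lipschitz gaps, and Lipschitz second derivatives cannot be expected for fully nonlinear parabolic equations (Caffarelli & Stefanelli, 2008). Exponent $2$ cannot come from a modulus of continuity at all.

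## 5 Shifted Loss: A New Invariance

We bound the loss by comparing it with shifted versions of itself. For a shift $z'=(t',x')$ with $t'\ge0$, and for $0\le T_1\le T-2t'$, define
$$\mathcal L_{T_1}(z')=\frac12\sum_\pm\mathbb E\int_0^{T_1}G_{a_t}(t+t',X_t\pm x')\,dt.$$
In particular, $\mathcal L_T(0)=\mathrm{Loss}$.

**Theorem 5.1 (Shift invariance).** *For every control and every such shift with $t'>0$,*
$$|\mathcal L_{T_1}(z')-\mathcal L_{T_1}(0)|\lesssim\|z'\|^\beta+\|z'\|\,\mathrm{Loss}.$$

The proof is in Appx. C. It applies Itô's formula to translates of $v$, in the spirit of the shaken coefficients of Krylov (2000). For $\beta=2$ it also shows that $D^2v$ is Lipschitz *on average* along near-optimal trajectories.

Suppose the agent always plays an action whose gap is at most half of its own average over nearby shifts. Theorem 5.1 then bounds the loss by half of itself, plus a small error. The next result shows that such actions exist when the coefficients are frozen.

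**Theorem 5.2 (Gap contraction).** *For every $\eta>0$ there is $\kappa=\kappa(\eta,d,K,\lambda)\in(0,\frac12]$ with the following property. Let $u$ be $C^{1,2}$ on a neighborhood of $\overline{Q_1}$. Let the constant matrices $\lambda I\preceq c_a\preceq K^2I$ and the affine functions $\ell_a(x)$ be continuous in $a$. Suppose that*
$$\Gamma_a:=-\partial_tu-\tfrac12c_a:D^2u-\ell_a$$
*satisfies $\min_a\Gamma_a=0$ on that neighborhood. Then some action $a$ satisfies*
$$\sup_{Q_\kappa}\Gamma_a\le\eta\int_{Q_1}\Gamma_a.$$

The proof is in Appx. D. It borrows the difference quotients, growth lemma and covering argument of the Evans–Krylov theorem (Evans, 1982; Krylov, 1982; Caffarelli & Cabré, 1995, Ch. 6). That theorem measures decay relative to the whole Hessian. We need one gap to decay relative to *its own* size, which may be far smaller.

## 6 A New Algorithm: The Contrast Policy

**Algorithm description.** The input is a bound $\rho>0$ on $r+\sqrt\delta$. Fix two probability densities on $\mathbb R\times\mathbb R^d$:

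- $\varphi_0$ is smooth, even in $x$, and compactly supported in $(2,3)\times B_1$.
- $\psi_0(t,x)=k_d\,e^{-|x|}\mathbf 1\{0\le t\le9\}$, where $k_d$ is the normalizing constant.

Take $\kappa$ from Theorem 5.2 with $\eta=k_de^{-3}/4$. For a constant $N\ge1$ fixed in Appx. E, set
$$\varepsilon=N\rho,\qquad R=2\varepsilon/\kappa,\qquad T_1=T-20R^2.$$
Let $\varphi(t,x)=\varepsilon^{-d-2}\varphi_0(t/\varepsilon^2,x/\varepsilon)$ and $\psi(t,x)=R^{-d-2}\psi_0(t/R^2,x/R)$. They define a narrow and a wide average of each gap:
$$G_a^\varphi(z)=\int G_a(z+z')\varphi(z')\,dz',\qquad G_a^\psi(z)=\int G_a(z+z')\psi(z')\,dz'.$$

On observing $y$ at time $s\le T_1$, form the box $\mathcal B(s,y)=[s,s+\varepsilon^2]\times\overline{B_\varepsilon(y)}$. Play an action minimizing
$$\Phi(s,y,a)=\max_{z\in\mathcal B(s,y)}\Big\{G^\varphi_a(z)-\tfrac14G^\psi_a(z)\Big\}.\tag{3}$$
For $s>T_1$, play any action. Note the minus sign: the rule favors actions that would be poor farther away.

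A Markov policy is a *$\zeta$-contrast policy* if it minimizes (3) to within $\zeta\ge0$. Since $\Phi$ is continuous and $A$ is compact, one exists for $\zeta=0$.

**Theorem 6.1 (Main result).** *Every $\zeta$-contrast policy satisfies*
$$\mathrm{Loss}\lesssim\rho^\beta+\zeta$$
*from every initial state, under every $(r,\delta)$-channel with $r+\sqrt\delta\le\rho$.*

*The same bound holds when $\tau$ is a progressively measurable process chosen by the attacker, provided $\delta\le\frac12$ and $\rho\ge r+C\sqrt{\delta\log(1/\delta)}$ for a suitable constant $C$.*

The proof is in Appx. E. Together with Proposition 3.1, it shows that the worst-case loss over $(r,\delta)$-channels is $\Theta((r+\sqrt\delta)^\beta)$, with or without memory.

**Corollary 6.1 (Execution delay).** *With decision period $h$ and a delay of $m\ge0$ steps, a deterministic Markov policy on the original state space loses $O(((m+1)h)^{\beta/2})$. The constant is independent of $m$ and $A$.*

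This is the case $r=0$, $\delta=(m+1)h$.

**Corollary 6.2 (Learned gaps).** *Suppose (3) is computed from a continuous estimate $\widehat G$ with $\sup|\widehat G-G|\le\zeta$. Then $\mathrm{Loss}\lesssim\rho^\beta+\zeta$.*

Indeed, $\Phi$ changes by at most $5\zeta/4$, so the result is a $(5\zeta/2)$-contrast policy.

## 7 Discussion

In uniformly elliptic diffusions, memory and knowledge of the channel improve the worst-case loss by at most a constant factor. A robust policy can be read off the advantage function of the unperturbed problem.

Some nondegeneracy is necessary for the quadratic rate. Take $b=\sigma=g=0$, $A=\{\pm1\}$ and $f=a\sin x$. If the attacker reports $0$ from both initial states $\pm r$, any policy loses at least $T\sin r$ from one of them.

Our constants grow very quickly with $d$. We do not know whether they can be made polynomial, whether the logarithm for attacker-chosen delays is needed, or whether the greedy policy attains the same rates.

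# Appendix

## A Regularity

### A.1 Cited results

Our equations run backward in time, so the parabolic boundary of $Q_R$ is $\{t\ge0,\ \|z\|=R\}$. The constants in Facts 1 and 2 depend on $d$, $\lambda$ and the coefficient bound $K'$.

**Fact 1** (Krylov & Safonov, 1980; Lieberman, 1996, Ch. VII). Let $\mathcal M=\partial_t+\frac12\bar c:D^2+\bar b\cdot\nabla$ have Borel coefficients bounded by $K'$, with $\bar c\succeq\lambda I$. Let $w$ be $C^{1,2}$ on $\overline{Q_1}$.

(a) If $\mathcal Mw\ge-L$ in $Q_1$ with $L\ge0$, then $\sup_{Q_{3/4}}w\le C(\int_{Q_1}w^++L)$.

(b) For each $\mu>0$ there is $\theta\in(0,1)$ with the following property. Suppose $\mathcal Mw\ge0$ and $w\le1$ in $Q_1$. Suppose also that $w\le\frac12$ on at least a fraction $\mu$ of $U:=[\frac12,\frac34]\times\overline{B_{1/2}}$. Then $w\le1-\theta$ on $Q_{1/2}$.

**Fact 2** (Evans–Krylov theory; Wang, 1992; Krylov, 2018). Consider
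$$\max_a\{\partial_tu+\tfrac12c_a:D^2u+b_a\cdot\nabla u+F_a\}=0\quad\text{in }Q_1,\tag{4}$$
with coefficients continuous in $(z,a)$. Suppose that $c_a\succeq\lambda I$, that $c_a,b_a$ are bounded by $K'$ and $K'$-Lipschitz for $\|\cdot\|$, and that each $F_a$ is $L$-Lipschitz for $\|\cdot\|$. For continuous boundary data, (4) has a unique viscosity solution. It is $C^{1,2}$ in $Q_1$, and for some $\gamma\in(0,1)$,
$$\|u\|_{C^{2+\gamma}(Q_{1/2})}\le C\big(\sup|u|+\sup|\max_aF_a|+L\big).$$
This norm controls $u,\nabla u,D^2u,\partial_tu$, the $\gamma$-Hölder seminorms of $D^2u$ and $\partial_tu$ for $\|\cdot\|$, and the $\frac{1+\gamma}2$-Hölder seminorm of $\nabla u$ in $t$.

**Fact 3** (Krylov, 1999; Fleming & Soner, 2006). The value $v$ is a viscosity solution of the Bellman equation, and $|v(z)-v(\tilde z)|\lesssim\|z-\tilde z\|$.

### A.2 Two consequences

Fix $z=(t,x)$ with $t<T$, and put $R_t=\sqrt{T-t}$. Call a shift $z'=(t',x')$ *admissible* if $0\le t'\le(T-t)/2$. For any radius $\rho>0$, define
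$$\omega_\rho(z)=\sup_{z'}\Big\{|D^2v(z+z')-D^2v(z)|+\rho^{-1}\big|\nabla v(z+z')-\nabla v(z)-D^2v(z)x'\big|\Big\},$$
where the supremum is over admissible shifts with $\|z'\|\le\rho$.

**Lemma A.1.** *The value $v$ is $C^{1,2}$ for $t<T$, and:*

1. *$|\partial_tv|+|D^2v|+G_a\lesssim R_t^{\beta-2}$ at $z$. The $\gamma$-Hölder seminorm of $G_a$ on $Q_{R_t/2}(z)$ is $\lesssim R_t^{-1-\gamma}$.*
2. *$|\nabla v(z+z')-\nabla v(z)|\lesssim R_t^{\beta-2}\|z'\|$ for admissible $z'$.*
3. *If $\beta=2$, then $\omega_\rho(z)\lesssim\min\{1,(\rho/R_t)^\gamma\}$.*

*Proof.* Let $P$ be the constant $v(z)$ if $\beta=1$, and the tangent plane of $g$ at $x$ if $\beta=2$. Then $|v-P|\lesssim R_t^\beta$ on $Q_{R_t}(z)$. For $\beta=1$ this is Fact 3. For $\beta=2$, a Taylor expansion of $g$ in the return gives $|v(s,\cdot)-g|\lesssim T-s$, which suffices.

The function $u(s,y)=R_t^{-2}(v-P)(t+R_t^2s,x+R_ty)$ solves (4) with $F_a$ a rescaling of $b\cdot\nabla P+f$. Hence $\|u\|_{C^{2+\gamma}(Q_{1/2})}\lesssim R_t^{\beta-2}$. This proves claim 1, and proves claims 2 and 3 when $\|z'\|,\rho<R_t/2$.

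For larger shifts and $\beta=1$, claim 2 follows from $|\nabla v|\lesssim1$. For $\beta=2$, interpolating between $|\partial_tv|\lesssim1$ and $|D^2v|\lesssim1$ shows that $\nabla v$ is Lipschitz for $\|\cdot\|$. This gives claim 2 and $\omega_\rho\lesssim1$. ∎

**Lemma A.2.** *A solution of (4) that is $C^{1,2}$ on $\overline{Q_1}$ satisfies $\|u\|_{C^{2+\gamma}(Q_{1/4})}\le C(I+L)$, where $I=\int_{Q_1}|u|$.*

*Proof.* Let $F=\max_aF_a$, and let $\mathcal M_a$ be the differential operator in (4). At each point, an action attaining the maximum in (4) has $\mathcal M_au\ge-F$. An action maximizing $F_a$ has $\mathcal M_au\le-F$. A measurable convex combination of the two gives an operator $\mathcal M$ as in Fact 1 with $\mathcal Mu=-F$.

Suppose $F(0)\le-2L$. Then $\mathcal Mu\ge|F(0)|/2$, so $u\le CI$ on $Q_{3/4}$ by Fact 1(a). For a small constant $c_0>0$, the function $w=u-c_0|F(0)|(t+|x|^2)$ satisfies $\mathcal Mw\ge0$. The maximum principle on $Q_{3/4}$ gives
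$$u\le CI-\big(\tfrac9{16}-\tfrac18\big)c_0|F(0)|\quad\text{on }Q_{1/4}.$$
Integrating over $Q_{1/4}$ yields $|F(0)|\le CI$. If $F(0)\ge2L$, apply the same argument to $-u$.

In all cases $\sup|F|\le C(I+L)$. Fact 1(a), applied to $\pm u$, now gives $\sup_{Q_{3/4}}|u|\le C(I+L)$. Conclude with Fact 2 on $Q_{3/4}$. ∎

## B The Tracking Example and the Greedy Policy

### B.1 Proof of Proposition 3.1

If $\sqrt\delta\ge r$, take $Y=X$ and $\tau(t)=t-\delta$. For $t\ge\delta$, put $t_0=t-\delta$ and $B=\{|X_t-X_{t_0}|\le\sqrt\delta\}$.

If $r>\sqrt\delta$, take $\tau(t)=t$. Put $t_0=r^2\lfloor t/r^2\rfloor$ and $B=\{\sup_{t_0\le s\le t}|X_s-X_{t_0}|\le r\}$. Let $Y_t=X_{t_0}$ on $B$ and $Y_t=X_t$ otherwise. Consider only times with $t-t_0\ge r^2/2$.

In both cases the times considered have measure at least $1/4$. Let $\Delta=X_t-X_{t_0}$. Reflecting $W$ after $t_0$ preserves its law and the event $B$. On $B$, it also preserves $a_t$ and changes the sign of $\Delta$. Since $|\sin(u+\Delta)|+|\sin(u-\Delta)|\ge|\sin2\Delta|$, and $2|\Delta|\le\pi/2$ on $B$,
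$$\mathbb E|\sin(X_t-a_t)|\ge\tfrac12\mathbb E\big[|\sin2\Delta|\mathbf 1_B\big]\ge\tfrac2\pi\mathbb E\big[|\Delta|\mathbf 1_B\big]\gtrsim\max(r,\sqrt\delta).$$
The last step is Brownian scaling. Apply Jensen's inequality and integrate in $t$. ∎

### B.2 Proof of Proposition 4.1

For $t\ge\delta$, the gap $G_{a_t}$ vanishes at $\tilde z=(\tau(t),Y_{\tau(t)})$. Lemma A.1(1) gives
$$G_{a_t}(Z_t)\lesssim R_t^{-1-\gamma}\|Z_t-\tilde z\|^\gamma.$$
Here we use the Hölder bound at $\tilde z$ if $\|Z_t-\tilde z\|<R_t/2$, and the uniform bound otherwise. Now $\mathbb E\|Z_t-\tilde z\|\lesssim r+\sqrt\delta$, and $R_t^{-1-\gamma}$ is integrable. Times $t<\delta$ contribute $\lesssim\sqrt\delta$ to (1). ∎

## C Proof of Theorem 5.1

Define the error scale
$$\mathcal E_\rho(z)=\begin{cases}\rho/R_t,&\beta=1,\\ \rho^2+\rho\,\omega_\rho(z),&\beta=2.\end{cases}$$
Given a base point $z$, let $\mathcal H_a=\partial_t+\frac12c(z,a):D^2$. This operator has constant coefficients.

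**Lemma C.1 (Freezing).** *For each $z$ there are affine functions $\ell_a$, continuous in $a$, with $\ell_a(0)=b(z,a)\cdot\nabla v(z)+f(z,a)$ and $|\nabla\ell_a|\lesssim1$, such that the following holds. Define $e_a$ by*
$$G_a(z+z')=-\mathcal H_av(z+z')-\ell_a(x')+e_a(z').\tag{5}$$
*Then for every admissible $z'$ with $\|z'\|\le\rho$,*
$$|e_a(z')|+|\nabla v(z+z')-\nabla v(z)-D^2v(z)x'|\lesssim\mathcal E_\rho(z).$$

*Proof.* We have $e_a=\ell_a-m_a$, where
$$m_a(z')=\tfrac12\big(c(z+z',a)-c(z,a)\big):D^2v(z+z')+b(z+z',a)\cdot\nabla v(z+z')+f(z+z',a).$$
For $\beta=1$, take $\ell_a\equiv m_a(0)$ and use Lemma A.1. For $\beta=2$, take
$$\ell_a(x')=m_a(0)+\tfrac12(x'\cdot\nabla c):D^2v+(x'\cdot\nabla b)\cdot\nabla v+b\cdot D^2v\,x'+x'\cdot\nabla f,$$
with all coefficients evaluated at $(z,a)$. The gradients of $b,c,f$ are continuous in $a$, being uniform limits of difference quotients. Each of $b,c,f$ differs from its first-order expansion in $x'$ by $O(\rho^2)$. The remaining errors are $O(\rho^2+\rho\omega_\rho)$, by Lemma A.1 and the definition of $\omega_\rho$. ∎

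**Lemma C.2.** *For every control, $t'>0$ and $0\le T_1\le T-2t'$,*
$$|\mathcal L_{T_1}(z')-\mathcal L_{T_1}(0)|\lesssim\|z'\|^\beta+\mathbb E\int_0^T\mathcal E_{\|z'\|}(Z_t)\,dt.$$

*Proof.* Let $\bar v(t,x)=\frac12\sum_\pm v(t+t',x\pm x')$. Fact 3 and Lemma A.1 give $|\bar v-v|\lesssim\|z'\|^\beta$.

Take $Z_t$ as the base point. The Itô drift of $\bar v(Z_t)$ is
$$\tfrac12\sum_\pm\big(\mathcal H_{a_t}v+b(Z_t,a_t)\cdot\nabla v\big)(t+t',X_t\pm x').$$
Substitute Lemma C.1. The terms linear in $\pm x'$ cancel, so the drift equals
$$-\tfrac12\sum_\pm G_{a_t}(t+t',X_t\pm x')-f(Z_t,a_t)+O\big(\mathcal E_{\|z'\|}(Z_t)\big).$$
The drift of $v(Z_t)$ is $-G_{a_t}(Z_t)-f(Z_t,a_t)$. Subtract, integrate over $[0,T_1]$ and take expectations. The stochastic integrals have mean zero because $\nabla v$ and $\sigma$ are bounded. ∎

Theorem 5.1 follows from Lemma C.2 and the next estimate.

**Lemma C.3.** *For every control and every $\rho>0$,*
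$$\mathbb E\int_0^T\mathcal E_\rho(Z_t)\,dt\lesssim\rho^\beta+\rho\,\mathrm{Loss}.$$

*Proof.* For $\beta=1$ this is immediate. Let $\beta=2$, fix $z$ and $a$, and set $S=(T-t)/2$. We first prove
$$\omega_\rho(z)\lesssim\rho\Lambda,\qquad\Lambda:=S^{-1/2}+\int_{[0,S]\times\mathbb R^d}\frac{G_a(z+z')}{(\rho+\|z'\|)^{d+3}}\,dz'.\tag{6}$$
Since $\omega_\rho\lesssim1$, we may assume $\rho\Lambda\le1/10$. In particular $S\ge100\rho^2$. Translate $z$ to the origin. We will use that
$$\int_{[0,T]\times\mathbb R^d}\frac{\|z'\|^2+\|z'\|^{1+\gamma}}{\|z'\|^{d+3}}\,dz'\lesssim1,\tag{7}$$
which holds because $|Q_R|\asymp R^{d+2}$ and the time interval is bounded.

*Step 1: approximation by a polynomial.* Let $H=G_a-e_a$. Lemmas C.1 and A.1(3) give $|e_a(z')|\lesssim\|z'\|^2+S^{-\gamma/2}\|z'\|^{1+\gamma}$. By (7),
$$\int_{[0,S]\times\mathbb R^d}\frac{|H(z')|}{(\rho+\|z'\|)^{d+3}}\,dz'\lesssim\Lambda.\tag{8}$$
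Let $p_s$ be the density of $\mathcal N(0,s\,c(z,a))$. By (5), $-\mathcal H_av=\ell_a+H$. Duhamel's formula gives
$$v(s,\cdot)=p_{S-s}*v(S,\cdot)+(S-s)\ell_a+\int_s^Sp_{s'-s}*H(s',\cdot)\,ds'.$$
Split $H$ into its restrictions to $Q_{8\rho}$ and to the complement. This writes $v$ as a sum of four terms.

Call $P(s,y)$ a *parabolic quadratic* if it is a quadratic in $y$ plus a multiple of $s$. On $Q_{4\rho}$, a smooth function $w$ differs from its parabolic quadratic Taylor polynomial by at most
$$C\sup_{Q_{4\rho}}\big(\rho^3|D^3w|+\rho^3|\partial_s\nabla w|+\rho^4|\partial_s^2w|\big).$$
We treat the four terms in turn.

- The first has remainder $\lesssim\rho^3S^{-1/2}$, by Gaussian smoothing and $|D^2v|\lesssim1$.
- The second has remainder $\lesssim\rho^3$, since $|\nabla\ell_a|\lesssim1$.
- The near part of $H$ contributes a function whose mean absolute value on $Q_{4\rho}$ is $\lesssim\rho^{-d}\int_{Q_{8\rho}}|H|$. By (8), this is $\lesssim\rho^3\Lambda$.
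- For the far part, each $z'\notin Q_{8\rho}$ is at distance at least $\|z'\|/2$ from $Q_{4\rho}$. The derivatives $\partial_s^iD^j$ of the heat kernel are then $O(\|z'\|^{-d-2i-j})$. By (8), the remainder is $\lesssim\rho^3\Lambda$.

Hence, for some parabolic quadratic $P$, the mean of $|v-P|$ on $Q_{4\rho}$ is $\lesssim\rho^3\Lambda$.

*Step 2: from the mean to the Hessian.* On $Q_{4\rho}$, the function $v$ is within $O(\rho^2)$ of $v(0)+\nabla v(0)\cdot y$. Since $\rho\Lambda\le1$, so is $P$, in mean. Equivalence of norms on polynomials then gives $|\nabla P|+|D^2P|\lesssim1$ on $Q_{4\rho}$.

Rescale $v-P$ from $Q_{4\rho}$ to $Q_1$ and divide by $(4\rho)^2$. The result solves (4) with $L\lesssim\rho$ and has $L^1$ norm $\lesssim\rho\Lambda$. Lemma A.2 gives, on $Q_\rho$,
$$|D^2v-D^2P|+\rho^{-1}|\nabla v-\nabla P|\lesssim\rho\Lambda.$$
This proves (6).

*Step 3: averaging along the trajectory.* Lemmas C.2 and A.1(3) give the preliminary bound
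$$\mathcal L_{T-2t'}(z')\le\mathrm{Loss}+C\big(\|z'\|^2+\|z'\|^{1+\gamma}\big).$$
Apply (6) with $z=Z_t$ and $a=a_t$. The kernel in (6) is even in $x'$ and has mass $\lesssim1/\rho$. By Tonelli's theorem and (7),
$$\mathbb E\int_0^T\omega_\rho(Z_t)\,dt\lesssim\rho+\rho\int_{[0,T/2]\times\mathbb R^d}\frac{\mathcal L_{T-2t'}(z')}{(\rho+\|z'\|)^{d+3}}\,dz'\lesssim\rho+\mathrm{Loss}.$$
The lemma follows from the definition of $\mathcal E_\rho$. ∎

## D Proof of Theorem 5.2

*Step 1: every gap is a limit of subsolutions.* Choose a Borel map $a^*$ with $\Gamma_{a^*(z)}(z)=0$, and let $\mathcal M=\partial_t+\frac12c_{a^*(z)}:D^2$. Fix $a$, and let $\xi$ be uniform on $\{\pm1\}^d$. For small $s>0$, set
$$u_s(t,x)=\mathbb E\,u\big(t+s,\,x+\sqrt s\,c_a^{1/2}\xi\big),\qquad w_s=\frac{u-u_s}s-\ell_a.$$
Taylor's formula shows that $w_s\to\Gamma_a$ uniformly on $\overline{Q_1}$.

At a point $z=(t,x)$ we have $\mathcal Mu(z)=-\ell_{a^*(z)}(x)$. The gap of the fixed action $a^*(z)$ is nonnegative at the shifted points, and $\ell_{a^*(z)}$ is affine. Hence $\mathcal Mu_s(z)\le-\ell_{a^*(z)}(x)$. Since $\mathcal M\ell_a=0$, we get $\mathcal Mw_s\ge0$.

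Apply Fact 1 to $w_s-\sup_{Q_1}|w_s-\Gamma_a|$ and let $s\to0$. Both of its conclusions pass to $\Gamma_a$, on every cylinder $Q_{2^{-j}}$ after rescaling.

Write $|\Gamma|_j=\sup_{Q_{2^{-j}}}|\Gamma|$. By Fact 1(a), $|\Gamma_a|_1\le C\int_{Q_1}\Gamma_a$. Put $\eta'=\eta/C$, and suppose that
$$|\Gamma_a|_{J+1}>\eta'|\Gamma_a|_1\quad\text{for every }a.\tag{9}$$
It suffices to bound $J$ in terms of $\eta,d,K,\lambda$. For any larger $J$, some action violates (9), and $\kappa=2^{-J-1}$ works.

*Step 2: at each scale, some gap contracts.* All $\Gamma_a$ lie in the span of $\partial_tu$, $\partial_{ij}u$, $x_i$ and $1$. This space has dimension at most $D=d^2+d+2$. For any seminorm on it, an $\epsilon$-separated subset of the unit ball has at most $(1+2/\epsilon)^D$ elements.

Fix $1\le j\le J$. By (9), every $|\Gamma_a|_j$ is positive. Among the functions $\Gamma_a/|\Gamma_a|_j$, choose a $\frac12$-net for $|\cdot|_j$ with at most $5^D$ elements.

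At each point of $Q_{2^{-j}}$ some gap vanishes, so some element of the net is at most $\frac12$ there. One element is therefore at most $\frac12$ on a fraction $5^{-D}$ of the rescaled set $U$. Let $a_j$ be its action. Fact 1(b) gives
$$|\Gamma_{a_j}|_{j+1}\le(1-\theta)|\Gamma_{a_j}|_j,\qquad\theta=\theta(d,K,\lambda).$$
Normalize $\widehat\Gamma_j=\Gamma_{a_j}/|\Gamma_{a_j}|_1$. By (9),
$$|\widehat\Gamma_j|_j-|\widehat\Gamma_j|_{j+1}\ge\theta\eta'.$$

*Step 3: counting scales.* Among the $\widehat\Gamma_j$, choose a $(\theta\eta'/4)$-net for $|\cdot|_1$ with at most $(1+8/(\theta\eta'))^D$ elements. If $\widehat\Gamma_j$ is assigned to the net element $\Gamma$, then
$$|\Gamma|_j-|\Gamma|_{j+1}\ge\theta\eta'/2.$$
The decrements of $j\mapsto|\Gamma|_j$ are nonnegative and sum to at most $|\Gamma|_1=1$. So each net element receives at most $2/(\theta\eta')$ indices, and
$$J\le\frac2{\theta\eta'}\Big(1+\frac8{\theta\eta'}\Big)^D.\qquad∎$$

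## E Proof of Theorem 6.1

We first transfer Theorem 5.2 to the true coefficients. Recall that $R/\varepsilon=2/\kappa\ge4$ is a constant independent of $N$.

**Lemma E.1.** *For $0\le s\le T_1$ and every $z\in\mathcal B(s,y)$, we have $\min_a\Phi(s,y,a)\le C\,\mathcal E_{3R}(z)$.*

*Proof.* Let $Q=Q_{2R}((s+\varepsilon^2,y))$ and $\hat z=(s+2\varepsilon^2,y)$. The closure of $Q_R(\hat z)$ lies in the interior of $Q$. For every $\tilde z\in\mathcal B(s,y)$,
$$\tilde z+\operatorname{supp}\varphi\subset Q_{2\varepsilon}(\hat z)=Q_{\kappa R}(\hat z),\qquad Q\subset Q_{3R}(\tilde z).\tag{10}$$

Apply Lemma C.1 with base point $z$. All shifts in $\overline{Q_{3R}}$ are admissible because $s\le T_1$. Regard $\ell_a$ and $e_a$ as functions on $Q$. Then $|e_a|\le E$ on $Q$, for some $E\lesssim\mathcal E_{3R}(z)$. Since $\min_aG_a=0$, equation (5) gives
$$\big|\max_a(\mathcal H_av+\ell_a)\big|\le E\quad\text{on }Q.$$

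By Fact 2, there is a solution $u$ of $\max_a(\mathcal H_au+\ell_a)=0$ in $Q$ that equals $v$ on the parabolic boundary. Let $t_1$ be the final time of $Q$. Comparison with $v\pm E(t_1-t)$ gives $|u-v|\le4R^2E$.

Let $\Gamma_a=-\mathcal H_au-\ell_a$, so that $G_a-\Gamma_a=e_a+\mathcal H_a(u-v)$. For smooth $\chi$ compactly supported in the interior of $Q$, integration by parts yields
$$\Big|\int\chi\,(G_a-\Gamma_a)\Big|\lesssim E\int\big(|\chi|+R^2|\partial_t\chi|+R^2|D^2\chi|\big).\tag{11}$$
Choose such a $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $Q_R(\hat z)$, by rescaling a fixed cutoff. The right side of (11) is then $\lesssim R^{d+2}E$. For the test function $\varphi(\cdot-\tilde z)$ it is $\lesssim E$.

Let $a$ be the action given by Theorem 5.2, rescaled to $Q_R(\hat z)$. For every $\tilde z\in\mathcal B(s,y)$,
$$\begin{aligned}G_a^\varphi(\tilde z)&\le\sup_{Q_{\kappa R}(\hat z)}\Gamma_a+CE\le\eta R^{-d-2}\int\chi\,\Gamma_a+CE\\&\le\eta R^{-d-2}\int\chi\,G_a+CE\le\tfrac14G^\psi_a(\tilde z)+CE.\end{aligned}$$
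The last step uses (10), $G_a\ge0$, and $\psi\ge4\eta R^{-d-2}$ on $Q_{3R}$. ∎

**Proof of the theorem.** By (1) and Lemma A.1, $\mathrm{Loss}\lesssim1$. We may therefore assume that $\rho$ is smaller than any given constant.

*Step 1: contraction at a fixed time.* Fix $t\in[\delta,T_1]$, and let $s=\tau(t)$, $y=Y_s$ and $a=a_t=\pi(s,y)$. Let $B=\{|X_t-y|\le\varepsilon\}$. On $B$ we have $Z_t\in\mathcal B(s,y)$, so Lemma E.1 gives
$$G_a^\varphi(Z_t)\le\tfrac14G_a^\psi(Z_t)+C\,\mathcal E_{3R}(Z_t)+\zeta\quad\text{on }B.\tag{12}$$

To handle $B^c$, write $\mathbb E_s$ for conditional expectation given the filtration at time $s$. Both $y$ and $a$ are known at that time. We use three bounds, with constants independent of $N$.

- Since $b,\sigma$ are bounded and $r+\sqrt\delta\le\rho\le1$, the exponential martingale inequality gives $\mathbb E_se^{2|X_t-y|/\rho}\le C_0$. Hence $\mathbb E_s[e^{|X_t-y|/R}\mathbf 1_{B^c}]\le C_0e^{-N}$.
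- We have $\varphi\le C_1\psi$, so $G_a^\varphi\le C_1G_a^\psi$.
- The form of $\psi$ gives $G_a^\psi(t,x)\le e^{|x-\tilde x|/R}G_a^\psi(t,\tilde x)$ for all $x,\tilde x$.

Together they yield
$$\mathbb E_s\big[G_a^\varphi(Z_t)\mathbf 1_{B^c}\big]\le C_0C_1e^{-N}G_a^\psi(t,y),\qquad\mathbb E_sG_a^\psi(Z_t)\ge e^{-1}\big(1-C_0e^{-N}\big)G_a^\psi(t,y).$$
Fix $N$ so that the first coefficient is at most a quarter of the second. With (12), this gives
$$\mathbb E\,G_{a_t}^\varphi(Z_t)\le\tfrac12\mathbb E\,G_{a_t}^\psi(Z_t)+C\,\mathbb E\,\mathcal E_{3R}(Z_t)+\zeta.\tag{13}$$

*Step 2: the loss is bounded by half of itself.* Integrate (13) over $[\delta,T_1]$. For $t<\delta$ we have $G_a^\varphi\lesssim1$, so these times add $O(\delta)=O(R^\beta)$. Both kernels are even in $x'$, so Lemma C.3 gives
$$\int\varphi\,\mathcal L_{T_1}\le\tfrac12\int\psi\,\mathcal L_{T_1}+C\big(R^\beta+R\,\mathrm{Loss}+\zeta\big).$$
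Under either kernel, $t'\le9R^2$, and $\|z'\|$ has first and second moments $O(R)$ and $O(R^2)$. By Theorem 5.1, both integrals are within $C(R^\beta+R\,\mathrm{Loss})$ of $\mathcal L_{T_1}(0)$. Therefore
$$\mathcal L_{T_1}(0)\lesssim R^\beta+R\,\mathrm{Loss}+\zeta.$$
By (1) and Lemma A.1,
$$\mathrm{Loss}-\mathcal L_{T_1}(0)\lesssim\int_{T_1}^T(T-t)^{\beta/2-1}\,dt\lesssim R^\beta.$$
For small $R$, the term $R\,\mathrm{Loss}$ can be absorbed on the left. Since $R\lesssim\rho$, we obtain $\mathrm{Loss}\lesssim\rho^\beta+\zeta$.

*Step 3: attacker-chosen delays.* Inequality (12) holds pathwise, however $\tau(t)$ is chosen. The event $B^c$ implies
$$\sup_{t-\delta\le s\le t}|X_t-X_s|>\rho-r\ge C\sqrt{\delta\log(1/\delta)}.$$
For a large enough $C$, the exponential maximal inequality gives $\mathbb P(B^c)\lesssim\delta$. Also $G_a^\varphi(Z_t)\lesssim(T-t)^{-1/2}$. So (13) holds with an extra term $O(\delta(T-t)^{-1/2})$, whose integral is $O(\delta)=O(\rho^\beta)$. Step 2 then applies unchanged. ∎
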